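# When Does Every Local Minimizer Solve the Linear Complementarity Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The horizontal linear complementarity problem (HLCP) can be reformulated as the minimization of $\rho\|Qx+Rz-b\|^2+(x^Tz)^p$, $p>1$, with simple bounds. The known guarantees for this reformulation exclude all spurious stationary points, including saddle points. For $(Q,R)$ of full row rank, we determine exactly when every *local minimizer* solves the HLCP for every feasible $b$. The answer is a sign condition on the $2\times2$ principal submatrices of the tableaux of the problem, independent of $\rho$ and $p$. The same condition settles the question for the classical quadratic programming reformulation. It is strictly weaker than row sufficiency, but equivalent to it for $P_0$-matrices and when every $b$ is feasible. Recognizing it is coNP-complete. Without the rank assumption, no condition on signs of minors can answer the question.

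**Key words:** Horizontal linear complementarity problem, bound constrained minimization, local minimizers, row sufficient matrices, principal pivoting.

**AMS Subject Classifications.** 90C20, 90C26, 90C33

## 1. Introduction

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) asks for $x,z\in\mathbb R^n$ with

$$Qx+Rz=b,\qquad x^Tz=0,\qquad x,z\ge0. \tag{1}$$

We call $b$ *feasible* if $Qx+Rz=b$ has a nonnegative solution. Friedlander, Martínez and Santos [7] proposed to solve (1) by means of

$$\text{Minimize } \rho\|Qx+Rz-b\|^2+(x^Tz)^p\quad\text{subject to } x,z\ge0, \tag{2}$$

with $\rho>0$ and $p>1$. They proved that all stationary points of (2) solve (1) if $b$ is feasible and $RQ^T$ is negative semidefinite. They also observed that bound constrained solvers often end at local minimizers. Their experiments include many successful runs outside their hypothesis, some with a negative definite matrix.

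A saddle point can be left by an arbitrarily short descent step, whereas a local minimizer cannot. This suggests the following question: *for which $(Q,R)$ does every local minimizer of (2) solve (1), for every feasible $b$?* The same question can be asked about the older reformulation

$$\text{Minimize } x^Tz\quad\text{subject to } Qx+Rz=b,\ \ x,z\ge0. \tag{3}$$

The pair $(Q,R)$ is *reducible* if $R$ becomes nonsingular after interchanging $x_i$ and $z_i$ for some indices $i$. The homogeneous equations then read $z=Mx$, with $M=-R^{-1}Q$, and we call $M$ a *tableau*. The tableaux are the principal pivot transforms of any one of them. We say that a reducible pair satisfies *condition (C)* if, in every tableau $M=(m_{ij})$ and for all $i\ne j$:

* **(C1)** if $m_{ii}<0$, then $m_{ij}\le0$;
* **(C2)** if $m_{ii}=0$ and $m_{ij}\ne0$, then $m_{ji}\ne0$, and $m_{ij}$, $m_{ji}$ are not both positive.

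We prove that, when $\operatorname{rank}(Q,R)=n$, the answer to both questions is: the reducible pairs that satisfy (C). No nondegeneracy is assumed.

For stationary points, the corresponding theory is classical. A matrix $M$ is *row sufficient* if the inequalities $y_i(M^Ty)_i\le0$, $i=1,\dots,n$, can hold together only as equalities. Cottle, Pang and Venkateswaran [4] proved that these are exactly the tableaux for which, for every $b$, all Karush–Kuhn–Tucker points of (3) solve (1); see also [3, Thm. 3.5.4]. Fernandes, Friedlander, Guedes and Júdice [6] extended the stationary point analysis of (2) to more general linear complementarity problems. Cottle and Guu [2] showed that row sufficiency can be tested on the $2\times2$ principal submatrices of the tableaux, and their theorem is the model for the form of ours.

When no principal minor vanishes, (C) coincides with the property $(**)$ that Murthy, Parthasarathy and Sriparna [10] used to study Lipschitz continuity of the solution map. We know of no earlier connection between that property and local minimizers, and of no earlier answer to our question for either (2) or (3).

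Section 2 contains the characterization and its consequences. In Section 3 we give examples, one of which shows that the rank assumption is needed. Section 4 contains final remarks.

## 2. Main Results

We write $A=(Q,R)$, with columns $a_1,\dots,a_{2n}$, and $w=(x,z)$. We also put $g(w)=x^Tz$ and $\bar w=(z,x)$, so that

$$g(w+d)=g(w)+\bar w^Td+g(d). \tag{4}$$

The positions of $x_i$ and $z_i$ form the $i$-th *pair*, and $k'$ denotes the other member of the pair that contains $k$. The entries of $c\in\mathbb R^{2n}$ in the $i$-th pair are written $c(x_i)$ and $c(z_i)$. For $S\subset\{1,\dots,2n\}$, $A_S$ is the submatrix with columns in $S$, and $K_S$ is the set of $d\in\ker A$ that vanish outside $S$. The row space of $A$ is denoted by $L$. Given a tableau, $L$ has the basis $\ell_1,\dots,\ell_n$ defined by $\ell_i^Tw=z_i-(Mx)_i$.

A *multiplier* for $w\ge0$ is a vector $c\in L$ such that

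$$\nu:=\bar w-c\ge0,\qquad \nu^Tw=0. \tag{5}$$

These are the Karush–Kuhn–Tucker conditions of (3) with $b=Aw$. They imply that

$$c_kc_{k'}=w_kw_{k'}+\nu_k\nu_{k'}\ge0, \tag{6}$$

and that $c$ is positive on both members of a pair if and only if $w$ is. The *critical cone* at $w$ is

$$\{d\in\ker A \mid d_k\ge0 \text{ if } w_k=0,\ \ d_k=0 \text{ if } \nu_k>0\}.$$

Every $d$ in this cone satisfies $\bar w^Td=0$.

We use two standard facts about quadratic programs.

* **(F1)** (Majthay [9], Contesse [1].) Let $c$ be a multiplier for $w$. Then $w$ is a local minimizer of (3), with $b=Aw$, if and only if $g\ge0$ on the critical cone. Every local minimizer has a multiplier.
* **(F2)** (Eaves [5].) Let $\Pi$ be a nonempty polyhedron with recession cone $\mathcal K$. Suppose that $g\ge0$ on $\mathcal K$, and that $\bar d^Tu\ge0$ whenever $u\in\Pi$, $d\in\mathcal K$ and $g(d)=0$. Then $g$ attains its minimum on $\Pi$.

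We call $w\ge0$ a *trap* if $g(w)>0$ and $w$ is a local minimizer of (3) with $b=Aw$. The objective function of (2) is denoted by $f$.

**THEOREM 1.** *Assume that $\operatorname{rank}(Q,R)=n$, and fix $\rho>0$ and $p>1$. The following statements are equivalent.*

(a) *For every feasible $b$, every local minimizer of (2) solves (1).*

(b) *For every feasible $b$, every local minimizer of (3) solves (1).*

(c) *For every $b$ and every stationary point $w$ of (2) with $g(w)>0$, there is a feasible direction $d$ such that $t\mapsto f(w+td)$ has zero first derivative and negative second derivative at $t=0$.*

(d) *The pair $(Q,R)$ is reducible and satisfies (C).*

The proof rests on two lemmas. The first one produces spurious local minimizers of (2), and it requires no assumption on the rank.

**LEMMA 1.** *Let $w\ge0$ have support $S$, with $g(w)>0$, and let $c$ be a multiplier for $w$ with $\nu_k>0$ for all $k\notin S$. Assume that the columns of $A_S$ span the range of $A$. Assume also that, for some $\beta\ge0$,*

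$$g(d)\ge-\beta\|Ad\|^2\quad\text{for all } d \text{ supported on } S.$$

*Then, for all $\rho>0$ and $p>1$, there is a feasible $b$ for which a positive multiple of $w$ is a local minimizer of (2). This minimizer is strict if the columns of $A_S$ are independent.*

*Proof.* Write $c=A^Ty$ with $y$ in the range of $A$, and put $\lambda=pg(w)^{p-1}$. Choose $\sigma>\lambda\beta$ so large that

$$b_\sigma=Aw+\frac{\lambda}{2\sigma}\,y$$

is feasible. This is possible because $w_S>0$ and $y$ lies in the range of $A_S$.

Let $f_\sigma$ be the objective of (2) with weight $\sigma$ and right-hand side $b_\sigma$. If $w+d\ge0$, then (4) and the convexity of $t\mapsto t^p$ give

$$f_\sigma(w+d)-f_\sigma(w)\ge\sigma\|Ad\|^2+\lambda g(d)+\lambda\nu^Td.$$

Write $d=d^1+d^2$, where $d^1$ is supported on $S$ and $d^2\ge0$ vanishes on $S$. For suitable constants $\beta_1,\beta_2>0$, the right-hand side is at least

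$$(\sigma-\lambda\beta)\|Ad^1\|^2+(\beta_1-\beta_2\|d\|)\,\|d^2\|.$$

So $w$ is a local minimizer of $f_\sigma$, and it is strict if $A_S$ is injective.

Finally, take $t=(\rho/\sigma)^{1/(2p-2)}$ and $b=tb_\sigma$. Then $f(tv)=t^{2p}f_\sigma(v)$ for all $v\ge0$, so $tw$ is the required point. QED

The second lemma is the main step.

**LEMMA 2.** *A reducible pair that satisfies (C) has no traps.*

*Proof.* Consider a counterexample with $n$ as small as possible. Traps depend only on $\ker A$, so we may use any tableau to describe the problem. Condition (C) is inherited by principal submatrices of tableaux, since their principal pivot transforms are again principal submatrices of tableaux.

*Step 1. The support of every trap is a union of pairs.*

Suppose that a trap has exactly one positive entry in the $i$-th pair.

If this entry is basic in some tableau, then $z_i>0=x_i$ in that tableau. When $x_i$ is kept at zero, the $i$-th equation only determines $z_i$, which stays positive near the trap.

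Otherwise, $x_i>0=z_i$ in every tableau. Then $m_{ii}=0$, since a pivot on $m_{ii}$ would make $x_i$ basic. If some $m_{ij}\ne0$, then (C2) gives $m_{ji}\ne0$, and a block pivot on $\{i,j\}$ would make $x_i$ basic. Hence row $i$ is zero, and $z_i$ stays zero when the other variables move.

In both cases, fix $x_i$ and delete the $i$-th equation. The remaining variables form a trap for a principal submatrix of order $n-1$, contrary to the choice of $n$.

For a nonempty union of pairs $S$, with complement $T$, define the cone

$$C_S=\{c\in L\mid c_S\ge0,\ c_T\le0\}.$$

We call $S$ *strict* if $g\ge0$ on $K_S$ and some $c\in C_S$ has no zero entry.

*Step 2. A strict set exists.*

Take a trap whose support $S$ is maximal under inclusion. Any multiplier $c^0$ of this trap lies in $C_S$ and is positive on $S$. Choose $c\in C_S$ with as few zero entries as possible, and let $Z$ be its set of zero entries. Since $C_S$ is a convex cone, all its elements vanish on $Z$. In particular, $Z\subset T$ and $c^0_Z=0$.

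Define $w$ by $\bar w_S=c_S$ and $w_T=0$. Then $c$ is a multiplier for $w$, and the critical cone is

$$\mathcal K=\{d\in K_{S\cup Z}\mid d_Z\ge0\}.$$

This cone is contained in the critical cone of the original trap. By (F1), $g\ge0$ on $\mathcal K$ and $w$ is a trap. It remains to prove that $Z$ is empty, so suppose that it is not.

No $c'\in L$ satisfies $c'_Z\le0$ and $c'_Z\ne0$, because $c+\varepsilon c'$ would then belong to $C_S$ for small $\varepsilon>0$. By Stiemke's theorem of the alternative, some vector of $K_Z$ is positive on $Z$. Therefore $\mathcal K$ spans $K_{S\cup Z}$.

Call $d\in\mathcal K$ *flat* if $g(d)=0$. For a flat $d$, (4) gives $g(w+td)=g(w)$, so $w+td$ is a trap for small $t>0$. The maximality of $S$ forces $d_Z=0$. Hence $-d\in\mathcal K$, and $g(v+td)=g(v)+t\bar d^Tv\ge0$ for all $v\in\mathcal K$ and all real $t$. Thus

$$d\in K_S\quad\text{and}\quad \bar d^Tv=0\ \text{ for all } v\in K_{S\cup Z},\qquad\text{whenever } d \text{ is flat.} \tag{7}$$

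Fix $k\in Z$. We have $a_k\ne0$, since otherwise the unit vector $e_k$ would be flat. Define a vector $\delta$ as follows.

* (i) If $a_k$ is not in the range of $A_S$, let $\delta=e_k$.
* (ii) Otherwise, choose $c'\in L$ with $c'_k>0$, and let $\bar\delta_S=c'_S$, $\delta_T=0$.

In both cases $\bar d^T\delta=0$ for every flat $d$. In case (i) this holds because $\bar d$ is supported on $S$. In case (ii), $\bar d^T\delta=c'^Td=0$. By (7) and (F2), $g$ attains its minimum on

$$\Pi=\{u\in\delta+K_{S\cup Z}\mid u_Z\ge0\}$$

at some point $u^*$.

We claim that $u^*_Z\ne0$. In case (i), this follows from $Au^*=a_k$. In case (ii), every $u\in\Pi$ with $u_Z=0$ has the form $\delta+v$ with $v\in K_S$, and then

$$g(u)=g(\delta)+c'^Tv+g(v)\ge g(\delta).$$

On the other hand, some $d\in\mathcal K$ agrees with $e_k$ on $T$, because $a_k$ is in the range of $A_S$. This vector satisfies $\bar\delta^Td=-c'_k<0$, so $g(\delta+td)<g(\delta)$ for small $t>0$. The claim follows.

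Let $w^*=w+\varepsilon u^*$, with $\varepsilon>0$ small. Then $w^*\ge0$, $g(w^*)>0$, and the support of $w^*$ strictly contains $S$. Every $v\ge0$ supported on $S\cup Z$ with $Av=Aw^*$ can be written $v=w+\varepsilon u$ with $u\in\Pi$, and

$$g(v)=g(w)+\varepsilon c^T\delta+\varepsilon^2g(u).$$

So $w^*$ minimizes $g$ among these vectors $v$.

By the optimality of $u^*$, there is $c''\in L$ such that $\mu=\overline{u^*}-c''$ satisfies $\mu_S=0$, $\mu_Z\ge0$ and $\mu_Z^Tu^*_Z=0$. For small $\varepsilon$, the vector

$$\overline{w^*}-(c+\varepsilon c'')=(\bar w-c)+\varepsilon\mu$$

is positive on $T\setminus Z$, and $c+\varepsilon c''$ is a multiplier for $w^*$. Consequently, all critical directions at $w^*$ are supported on $S\cup Z$. The minimality just proved shows that $g\ge0$ on them. By (F1), $w^*$ is a trap, which contradicts the maximality of $S$. This completes Step 2.

If $S$ is strict, then all columns of $A$ are nonzero and $C_S$ is a pointed cone of dimension $n$. To each facet of $C_S$ we attach the set $F$ of entries that vanish on it. Exactly these entries vanish in the relative interior of the facet. Writing $c=A^Ty$, we see that the columns $a_k$, $k\in F$, are normal to the facet in the space of $y$, so they are parallel. Different facets have disjoint sets $F$. Since the cone is pointed, the normals of its facets span $\mathbb R^n$.

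*Step 3. If $S$ is strict, then $A_S$ has rank $n$.*

Otherwise, some $c'\in L$ vanishes on $S$ and has a positive entry. Choose an interior point $c$ of $C_S$ such that the ray $c+tc'$, $t\ge0$, leaves $C_S$ at a point $c^1$ in the relative interior of a facet. This only requires $c$ to avoid finitely many hyperplanes.

Since $c^1_S=c_S>0$, the set $F$ of this facet is contained in $T$. Fix $k\in F$. We have $c'_k>0$, so $a_k$ is not in the range of $A_S$.

Define $w$ by $\bar w_S=c^1_S$, $w_k=1$, and zero elsewhere. Then $c^1$ is a multiplier for $w$. A critical direction $d$ is supported on $S\cup F$, and it satisfies $d_{k'}=0$ and $d_l\ge0$ for $l\in F\setminus\{k\}$. The vector $A_Sd_S=-A_Fd_F$ is a multiple of $a_k$, so it is zero. Thus the pairs in $S$ contribute a nonnegative total to $g(d)$, and so does each pair in $T$. By (F1), $w$ is a trap, contrary to Step 1.

*Step 4. If $S$ is strict, then $T\ne\emptyset$, and the set $F$ of every facet meets $T$.*

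If $T$ were empty, then $g\ge0$ on $\ker A$, so a tableau $M$ would be positive semidefinite. But $L$ would contain a positive vector $(-M^Ty,y)$, which gives $y^TMy<0$. Hence $T\ne\emptyset$ and $n\ge2$.

Suppose now that $F\subset S$ for some facet, and take $c^1$ in its relative interior. Then $c^1_T<0$.

Assume first that some pair in $S$ is disjoint from $F$. Put $\bar w=c^1$ on all such pairs. In every other pair of $S$, choose $k\in F$ and put $w_k=c^1_{k'}+1$, $w_{k'}=0$. Finally, put $w_T=0$. Then $g(w)>0$, $c^1$ is a multiplier for $w$, and the critical cone lies in $K_S$. So $w$ is a trap, contrary to Step 1.

Thus $F$ meets each of the $s$ pairs in $S$. By Step 3,

$$n=\operatorname{rank}A_S\le1+|S\setminus F|\le1+s\le n.$$

So $T$ is a single pair, $|F|=s=n-1$, and the columns in $S\setminus F$ are independent.

If $n=2$, name the variables so that $F$ is the position of $z_j$ and $T$ is the $i$-th pair. Since $c^1(z_j)=0\ne c^1(z_i)$, the columns of $z_i$ and $z_j$ are independent. In the resulting tableau, $c^1$ is a negative multiple of $\ell_i$. The inequalities $c^1(x_i)<0<c^1(x_j)$ then say that $m_{ii}<0<m_{ij}$, which violates (C1).

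If $n\ge3$, no other facet has its set inside $S$. Indeed, such a set would provide $s\ge2$ parallel columns in $S\setminus F$. So all other facets have normals in $A_T$, and $\operatorname{rank}A_T\ge n-1\ge2$. The two columns of $A_T$ are therefore independent, and $K_T=\{0\}$. Since $C_T=-C_S$, the set $T$ is strict. Step 3 applied to $T$ gives $n\le2$, a contradiction.

*Step 5. Conclusion.*

Let $S$ be strict. By Step 3, $A_S$ has rank $n$, and by Step 4, so does $A_T$. Hence $|S|=|T|=n$ and both matrices are nonsingular. In particular, $T$ is strict as well.

Applying Step 4 to both $S$ and $T$, we see that the set of every facet meets both of them. There are at least $n$ facets. So the $2n$ columns split into $n$ couples of parallel columns, each with one member in $S$ and one in $T$. The two members have opposite directions, because some $c\in L$ is positive on $S$ and negative on $T$. No couple is a pair, because $S$ is a union of pairs.

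Every basis contains exactly one column from each couple. Thus, for any tableau, the column of $x_j$ in $(-M,I)$ is a negative multiple of a unit vector $e_i$ with $i\ne j$. It follows that $M$ is nonzero and nonnegative, with zero diagonal. This violates (C2). QED

*Proof of Theorem 1.* Statement (b) says that there are no traps, so (d) implies (b) by Lemma 2.

(b) ⇒ (c). Let $w$ be a stationary point of (2) with $g(w)>0$, and put $\lambda=pg(w)^{p-1}>0$. Then

$$\nabla f(w)=\lambda(\bar w-c),\qquad c=-\frac{2\rho}{\lambda}A^T(Aw-b),$$

so $c$ is a multiplier for $w$. Since $w$ is not a trap, (F1) provides a critical direction $d$ with $g(d)<0$. For small $t\ge0$ we have $w+td\ge0$ and

$$f(w+td)=\rho\|Aw-b\|^2+\big(g(w)+t^2g(d)\big)^p.$$

This proves (c).

(c) ⇒ (a). By (c), a local minimizer $w$ of (2) has $g(w)=0$. As observed in [7], $w$ then satisfies the optimality conditions of the convex problem of minimizing $\|Aw-b\|^2$ over $w\ge0$. If $b$ is feasible, it follows that $Aw=b$.

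(a) ⇒ (d). We first note that (2) always has a global minimizer. Any $w\ge0$ is the sum of a nonnegative vector of $\ker A$ and a convex combination $w^0$ of vertices of $\{v\ge0\mid Av=Aw\}$. Then $f(w^0)\le f(w)$, and $\|w^0\|$ is at most a constant times $\|Aw\|$. So there is a bounded minimizing sequence.

Suppose that $(Q,R)$ is not reducible. The vectors $b$ for which (1) is solvable lie in finitely many proper subspaces, whereas the feasible vectors form a cone with nonempty interior. For a feasible $b$ outside these subspaces, the global minimizer of (2) contradicts (a).

Suppose now that (C) fails for a tableau $M$ and indices $i\ne j$. Then $m_{ij}\ne0$, and one of the following cases holds:

$$\text{(I) } m_{ii}<0<m_{ij};\qquad \text{(II) } m_{ii}=0,\ m_{ij}>0,\ m_{ji}>0;\qquad \text{(III) } m_{ii}=m_{ji}=0.$$

Let $\tau$ be the sign of $m_{ij}$, and put $c=-\tau\ell_i+\varepsilon\ell_j$. Then $c(z_i)=-\tau$, $c(z_j)=\varepsilon$, $c(z_l)=0$ for $l\ne i,j$, and

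$$c(x_l)=\tau m_{il}-\varepsilon m_{jl}\qquad\text{for all } l.$$

For small $\varepsilon>0$ we have $c(x_j)>0$. Moreover, $c(x_i)<0$ in cases (I) and (II), and $c(x_i)=0$ in case (III). Define $w$ by

$$x_j=\varepsilon,\quad z_j=c(x_j),\quad z_i=0,\qquad x_l=0,\quad z_l=|c(x_l)|+1\quad(l\ne i,j),$$

with $x_i=0$ in cases (I) and (II), and $x_i=2$ in case (III).

Then $g(w)>0$, and $\bar w-c$ vanishes on the support $S$ of $w$ and is positive elsewhere. Since $m_{ij}\ne0$, the columns of $x_j$ and of $z_l$, $l\ne i$, form a basis contained in $A_S$. If $d=(\xi,\zeta)$ is supported on $S$, then

$$g(d)=\xi_j\zeta_j,\qquad \ell_i^Td=-m_{ij}\xi_j,\qquad \ell_j^Td=\zeta_j-m_{jj}\xi_j.$$

Thus $\xi_j$ and $\zeta_j$ are linear functions of $Ad$, and $|g(d)|\le\beta\|Ad\|^2$ for some $\beta$. Lemma 1 now contradicts (a). QED

The next corollary identifies two large classes in which local minimizers behave no better than stationary points. Recall that a $P_0$-matrix is one whose principal minors are all nonnegative.

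**COROLLARY 1.** *Let $(Q,R)$ be reducible, with tableau $M$. Assume either that every $b$ is feasible or that $M$ is a $P_0$-matrix. Then (a)–(d) hold if and only if $M$ is row sufficient.*

*Proof.* If $M$ is row sufficient, then (6), applied to $c=(-M^Ty,y)$, shows that no point with $g(w)>0$ has a multiplier. So (b) holds.

Conversely, assume (C). We first show that no tableau has

$$m_{ii}<0,\qquad\text{or}\qquad m_{ii}=0,\ m_{ij}<0,\ m_{ji}<0. \tag{8}$$

Either situation gives a negative principal minor. This is impossible if $M$ is a $P_0$-matrix, since that class is invariant under principal pivoting [3].

Either situation also forces row $i$ to be nonpositive. For the first one, this is (C1). For the second, suppose that $m_{il}>0$. Then $m_{li}<0$ by (C2), and a block pivot on $\{i,l\}$ gives a tableau with

$$\tilde m_{ll}=0,\qquad \tilde m_{lj}=-m_{ij}/m_{il}>0,\qquad \tilde m_{jl}=m_{ji}/m_{li}>0,$$

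contrary to (C2). A nonpositive row means that $\ell_i\ge0$, and then not every $b$ is feasible. So (8) is excluded under either hypothesis.

The case $n=1$ is now clear. For $n\ge2$, the theorem of Cottle and Guu [2] states that $M$ is row sufficient if and only if every $2\times2$ principal submatrix $B$ of every tableau is row sufficient. Let $B$ have indices $i,j$. Its diagonal is nonnegative, and there are three cases.

* If $m_{ij}m_{ji}>0$, then (C2) and the exclusion of (8) show that the diagonal is positive. Also $\det B\ge0$, since a pivot on $m_{ii}$ produces the diagonal entry $\det B/m_{ii}$. A positive row scaling makes $B$ symmetric and positive semidefinite.
* If $m_{ij}m_{ji}<0$, or if both entries vanish, a positive row scaling makes $B$ the sum of a nonnegative diagonal matrix and a skew-symmetric one.
* If $m_{ij}\ne0=m_{ji}$, then $m_{ii}>0$ by (C2). The inequalities in the definition of row sufficiency give $y_i=0$, and then $m_{jj}y_j^2=0$.

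Positive semidefinite matrices are row sufficient, and positive row scalings preserve this property. So $B$ is row sufficient in all cases. QED

**COROLLARY 2.** *Assume that $(Q,R)$ has a tableau with no zero principal minor. Then (a)–(d) hold if and only if, in every tableau, each row with a negative diagonal entry is nonpositive. If this fails, then for all $\rho>0$ and $p>1$ there is a feasible $b$ for which (2) has a strict local minimizer that does not solve (1).*

*Proof.* Let $M$ be such a tableau, and let $M_\alpha$ denote its principal submatrix on $\alpha$, with $\det M_\emptyset=1$. After a pivot on $\alpha$, the $i$-th diagonal entry is

$$\det M_{\alpha\triangle\{i\}}\,/\det M_\alpha, \tag{9}$$

where $\triangle$ denotes symmetric difference. This entry is never zero, so (C2) is vacuous. Only case (I) can occur in the proof of Theorem 1, and in that case $A_S$ is nonsingular. QED

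**COROLLARY 3.** *For rational $M$, it is coNP-complete to decide whether (a) holds for $(Q,R)=(-M,I)$.*

*Proof.* A set of pivot indices and two indices $i,j$ certify that (C) fails. For hardness, let $e=(1,\dots,1)^T$ and

$$M'=\begin{pmatrix}M&e\\0&1\end{pmatrix}.$$

Every right-hand side is feasible for $M'$. By Corollary 1, (a) holds for $M'$ exactly when $M'$ is row sufficient. This is the case if all principal minors of $M$ are positive, and it implies that $M$ is a $P_0$-matrix [3]. Ma, Végh and Vladu [8, Thm. 1.3] proved that it is coNP-hard to recognize any class lying between the $P$-matrices and the $P_0$-matrices. QED

**REMARKS.** Condition (C) does not involve $\rho$ or $p$, and it is unaffected by nonsingular combinations of the equations and by positive scalings of the variables. So, in the full rank case, none of these choices can remove the spurious local minimizers for all feasible $b$ at once.

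When (C) holds, the proof of (c) ⇒ (a) also covers infeasible $b$. Every local minimizer of (2) is then global, satisfies $x^Tz=0$, and minimizes $\|Qx+Rz-b\|$ over $x,z\ge0$.

## 3. Examples

In the first two subsections the equations are $z=Mx+q$, that is, $Q=-M$, $R=I$ and $b=q$.

### 3.1. Matrices with negative minors

Suppose that all entries and all principal minors of $M$ are negative, as for $M=I-2ee^T$. By (9), a negative diagonal entry in position $i$ occurs only for $\alpha=\emptyset$ and $\alpha=\{i\}$. In the first case row $i$ is that of $M$. In the second its entries are $1/m_{ii}$ and $-m_{ij}/m_{ii}$, which are negative too. So (C) holds; compare [10].

For every $n$, these matrices form a nonempty open set. None of them is row sufficient, yet all local minimizers of (2) and (3) are solutions whenever $q$ is feasible.

The last experiment in [7] uses a negative definite matrix. Such a matrix satisfies (C) if and only if it is diagonal. For a diagonal one, all tableaux are diagonal, so (C) holds. Conversely, if (C) holds and $m_{ji}\ne0$ for some $j\ne i$, then $m_{ji}<0$ by (C1). After a pivot on $m_{ii}$, row $j$ has the positive entry $m_{ji}/m_{ii}$ and the negative diagonal entry $\det M_{\{i,j\}}/m_{ii}$, which violates (C1).

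By Corollary 2, every other negative definite matrix has strict spurious local minimizers for some feasible $q$, however large $\rho$ may be.

### 3.2. A solvable problem with a spurious local minimizer

Take $\rho=1$, $p=2$ and

$$M=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad q=\begin{pmatrix}1\\-3\end{pmatrix}.$$

The problem has the solution $x=(0,3)$, $z=(7,0)$. A pivot on $m_{11}$ produces the row $(2,-3)$, which violates (C1).

At $x=z=(1,0)$ we have $f=3$. The derivatives of $f$ with respect to $x_1$ and $z_1$ vanish, and those with respect to $x_2$ and $z_2$ equal $2$. The Hessian in $(x_1,z_1)$ is $\begin{pmatrix}12&2\\2&4\end{pmatrix}$, which is positive definite. So this point is a strict local minimizer that is not global.

### 3.3. Rank deficient problems

Let $n=6$ and $\theta>0$. Let the last three rows of $Q$ and $R$ be zero, and let the first three be, respectively,

$$\begin{pmatrix}2&2&-1&-1&-1&-1\\1&0&1&1&0&0\\0&1&0&0&1&1\end{pmatrix},\qquad
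\begin{pmatrix}2&6\theta&-1&-1&-1&-1\\-1&0&-1&-1&0&0\\0&\theta&0&0&-1&-1\end{pmatrix}.$$

The parameter $\theta$ only rescales one column, so it changes the sign of no minor of $(Q,R)$.

**PROPOSITION 1.** *For this pair and all $\rho>0$, $p>1$, statement (a) holds if and only if $\theta\le1$, and statement (b) holds if and only if $\theta<1$.*

*Proof.* Let $S$ consist of pairs 1 and 2. The space $K_S$ is spanned by the vector $d$ with

$$(x_1,z_1,x_2,z_2)=(1,1,1,-1/\theta),$$

and $g(d)=1-1/\theta$.

Let $g(w)>0$, and let $c=A^Ty$ be a multiplier for $w$. By (6), applied to pairs 3 and 5, we have $|y_2|\le|y_1|$ and $|y_3|\le|y_1|$. Since $c\ne0$, it follows that $y_1\ne0$.

If $y_1<0$, then $c_S<0$, so $w$ is positive on one of the pairs 3 to 6. It is then also positive on the pair that has the same columns. Say these are pairs 3 and 4. The direction with $(x_3,z_3,x_4,z_4)=(1,-1,-1,1)$ is critical, and $g$ takes the value $-2$ on it. So $w$ is not a trap.

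If $y_1>0$, then $c_S>0$. Hence $w_S>0$, and $\pm d$ are critical directions. For $\theta<1$, $w$ is again not a trap. Thus (b) holds for $\theta<1$. So does (a), because the implications (b) ⇒ (c) ⇒ (a) did not use the rank.

For $\theta\ge1$, take $y=e_1$, $\bar w_S=c_S$, and $w=0$ elsewhere. The entries of $c$ outside $S$ are negative, so the critical cone is $K_S$ and $w$ is a trap. Thus (b) fails. If $\theta>1$, then $g$ is positive definite on $K_S$. By Finsler's lemma, $g(v)\ge-\beta\|Av\|^2$ for some $\beta$ and all $v$ supported on $S$. Since $A_S$ has rank 3, Lemma 1 shows that (a) fails too.

Finally, let $\theta=1$, and suppose that $w$ is a local minimizer of (2) with $g(w)>0$. Then $w$ is a trap, and $c=-(2\rho/\lambda)A^T(Aw-b)$ is a multiplier. By the discussion above, $w_S>0$. Along $w+td$, both $Aw$ and $g$ are constant. For small $t$ these points are therefore local minimizers of (2), with the same multiplier $c$. Condition (5) gives $\bar w_S+t\bar d_S=c_S$ for all small $t$, which is impossible. So every local minimizer has $g(w)=0$, and (a) follows as before. QED

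Thus, for rank deficient pairs, the reformulations (2) and (3) can behave differently, and signs of minors decide neither question.

## 4. Final Remarks

For pairs of full rank, condition (C) plays for local minimizers the role that row sufficiency plays for stationary points. Under (C), every stationary point of (2) that fails to solve a feasible problem admits a feasible direction of negative curvature. Without (C), spurious local minimizers occur for every choice of $\rho$ and $p$.

Theorem 1 concerns all feasible right-hand sides at once. A pair that violates (C) may still be harmless for a particular $b$. The theorem also gives no bound on the cost of finding the direction in (c). Two questions remain: whether this direction can be computed efficiently under (C), and which pairs are obtained when "feasible" is replaced by "solvable" in (a).
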